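\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Uniqueness of the Bethe Hessian Among Local Spectral Embeddings of Sparse Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

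\begin{abstract}
Spectral clustering can be run on many normalizations of a network, and comparisons based on central limit theorems find no uniformly best choice. We show that when expected degrees are bounded, optimality essentially forces the choice. We consider every symmetric matrix that is supported on the edges and the diagonal and whose entries are functions of a neighborhood of fixed radius. Suppose that, in a degree-corrected block model, such a matrix has informative eigenvectors arbitrarily close to the Kesten--Stigum threshold, at any point of its spectrum that is not an atom of the limiting eigenvalue distribution. We prove that on trees of minimum degree at least three it must equal the Bethe Hessian, up to a shift, a sign, and a diagonal congruence. When the entries depend only on degrees and the edge weights are nonnegative, we obtain a necessary and sufficient condition covering all degrees. In particular, exactly one matrix $(D+\tau I)^{-\alpha}A(D+\tau I)^{-\alpha}$ is optimal: $\alpha=1/2$, with $\tau$ equal to the mean excess degree minus one.
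\end{abstract}

\section{Introduction}
\label{Sec::Intro}
Spectral clustering estimates the communities of a network from a few eigenvectors of a matrix built from the graph. The analyst must decide which matrix to use. Besides the adjacency matrix $A$ and the symmetric Laplacian $D^{-1/2}AD^{-1/2}$, where $D$ holds the degrees, the candidates include regularized, trimmed, and reweighted matrices \citep{FO05,QR13,LLV17}.

\citet{PH26} study this decision within the family $D^{-\alpha}AD^{-\alpha}$. For expected degrees growing faster than $(\log n)^2$, they derive a central limit theorem for the embedding and find that the preferred $\alpha$ varies with the model. They leave open the joint choice of normalization and regularization in
\[
    L_{\alpha,\tau}=(D+\tau I)^{-\alpha}A(D+\tau I)^{-\alpha}.
\]
Behind this lies a broader question. Among all ways of weighting the edges and the diagonal of a graph, which ones are best for community detection?

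We address this question for bounded expected degrees, where an exact benchmark is available. Let $m$ be the mean excess degree and let $\lambda$ be the correlation between the labels at the two ends of an edge. The non-backtracking matrix, which is not symmetric, has informative eigenvectors as soon as $m\lambda^2>1$ \citep{K13,BLM18,GLM17}. For two symmetric communities, no method succeeds below this Kesten--Stigum threshold \citep{MNS15,GLM18}. We call a matrix optimal if it remains informative arbitrarily close to the threshold.

One symmetric matrix is known to be optimal in stochastic block models. It is the Bethe Hessian
\[
    H_r=(r^2-1)I+D-rA,\qquad r=\sqrt m,
\]
of \citet{SKZ14}. Our main result is that there is essentially no other. We allow the edge weights and the diagonal to be arbitrary functions of a neighborhood of fixed radius, with no sign or growth condition, and we allow the informative eigenvalue to lie inside the spectrum. Optimality then implies
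\[
    xI-M=\pm SH_rS
\]
for a number $x$ and a local diagonal matrix $S$, on every tree of minimum degree at least three. If the weights depend only on degrees and are nonnegative on edges, the identity extends to all degrees and characterizes optimality.

To preview the mechanism, view the eigenvalue equation at a node as a rule for combining noisy estimates of its label, one from each branch of its neighborhood. At the threshold, the gain from pooling the branches exactly offsets the loss from crossing one edge. An informative eigenvector can therefore afford no inefficiency in the pooling. The Cauchy--Schwarz inequality must be nearly an equality at every branching point, and these equalities determine the matrix.

Earlier comparisons of normalizations concern particular matrices or parametric families. For growing degrees, see \citet{SB15}, \citet{TP18}, \citet{CTP19}, and \citet{AC18}; the last of these selects $\alpha$ by a detectability criterion in a dense model. For bounded degrees, \citet{KK15} predict thresholds for the classical Laplacians by the replica method. \citet{DCT20} relate $L_{1/2,\tau}$ to the Bethe Hessian and argue, with proof sketches, that $\tau=m-1$ works down to the threshold. Rigorous results on the Bethe Hessian are due to \citet{MRW24}, \citet{SZ25}, and \citet{DM26a,DM26b}, the last of which treats recovery throughout the Kesten--Stigum regime of the stochastic block model. These results establish the success of one matrix. Ours is a converse that applies to all its local competitors.

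The proof combines two classical tools: the resolvent recursion on a tree \citep{ATA73,BL10}, and the series--parallel calculus for linear estimates of a root label \citep{EKPS00}. Our contributions are a signal-to-noise inequality that is valid at every point of the spectrum, an analysis of its equality case, and the classification that follows.

Section~\ref{Sec::Local} defines the class of matrices. Section~\ref{Sec::Models} introduces the model and states the main theorem. Section~\ref{Sec::Degree} classifies degree-based matrices, Section~\ref{Sec::Compare} draws the consequences for $L_{\alpha,\tau}$, and Section~\ref{Sec::Discussion} discusses the scope of the results. The longer proofs are in the appendices.

\section{Local Spectral Embeddings}
\label{Sec::Local}
All graphs are simple and locally finite, and $d_v$ denotes the degree of $v$.

\begin{definition}[Local Matrix]
A local matrix of radius $s\geq1$ is a rule that assigns to each graph a real symmetric matrix $M$, indexed by its vertices, with two properties. First, $M_{uv}=0$ unless $u=v$ or $u$ is adjacent to $v$. Second, $M_{uv}$ depends only on the isomorphism type of the subgraph induced by the vertices within distance $s$ of $\{u,v\}$, with $u$ and $v$ marked.
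\end{definition}

\begin{example}[Degree-based matrices]
\label{Ex::Degree}
We call $M$ degree-based if $M_{vv}=h(d_v)$ and $M_{uv}=w(d_u,d_v)$ on edges, where $h$ is real and $w$ is symmetric and nonnegative. These matrices have radius one. They include $L_{\alpha,\tau}$, the matrix $A-D$, the matrix $-H_r$ for $r>0$, and the adjacency matrix with nodes above a fixed degree disconnected.
\end{example}

\begin{example}[Iterated normalizations]
Renormalizing a matrix with positive edge weights by its own row sums, any fixed number of times, gives a local matrix of larger radius.
\end{example}

Throughout, $M$ is applied to the largest connected component of the observed graph. We write $\hat x_1\geq\hat x_2\geq\cdots$ for its eigenvalues and $\hat u_1,\hat u_2,\ldots$ for orthonormal eigenvectors, extended by zero to the other nodes. The $R$-dimensional spectral embedding is formed from $\hat u_1,\ldots,\hat u_R$.

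\section{Sparse Degree-Corrected Block Models}
\label{Sec::Models}
\begin{model}
\label{Model::DCSBM}
Draw $(z_1,\theta_1),\ldots,(z_n,\theta_n)$ independently. The label $z_i$ has law $\pi$ on $\{1,\ldots,K\}$, and $\theta_i$ is a copy of a positive random variable $\Theta$, independent of $z_i$. Given these variables, join each pair $i<j$ independently with probability $\theta_i\theta_jB_{z_iz_j}/n$.
\end{model}

\begin{condition}
\label{Cond::Main}
The parameters do not depend on $n$, and the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item The vector $\pi$ and the symmetric matrix $B$ have positive entries. The variable $\Theta$ is bounded, with $\E\Theta=1$.
\item There is a number $\gamma$ such that $\sum_\ell B_{k\ell}\pi_\ell=\gamma$ for every $k$.
\item The mean excess degree $m=\gamma\,\E\Theta^2$ exceeds $1$.
\end{enumerate}
\end{condition}

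\begin{remark}
Part (b) gives all communities the same expected degree. Without it, degrees alone are correlated with the labels. Part (c) ensures that there is a giant component. Communities may have unequal sizes, and $B$ need not be positive semidefinite.
\end{remark}

We assume Condition~\ref{Cond::Main} from now on. The matrix $Q_{k\ell}=B_{k\ell}\pi_\ell/\gamma$ is a reversible transition matrix. Let $\psi$ be an eigenfunction of $Q$ with mean zero and variance one under $\pi$, and let $\lambda\in(-1,1)$ be its eigenvalue. The community signal is the vector $\sigma$ with $\sigma_i=\psi(z_i)$. For two equal communities with $B_{11}=B_{22}=p$ and $B_{12}=q$, we have $\sigma_i=\pm1$ and $\lambda=(p-q)/(p+q)$. We keep $\gamma$ and the law of $\Theta$ fixed and let $\lambda$ vary.

\begin{proposition}
\label{Prop::Limits}
For every local matrix there are finite measures $\nu$ and $\mu_\lambda$ on $\mathbb R$ such that, weakly in probability,
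\[
    \frac1n\sum_i\delta_{\hat x_i}\longrightarrow\nu,
    \qquad
    \frac1n\sum_i\langle\hat u_i,\sigma\rangle^2\,\delta_{\hat x_i}\longrightarrow\mu_\lambda.
\]
The measure $\nu$ depends only on the rule, $\gamma$, and the law of $\Theta$. The measure $\mu_\lambda$ depends only on these and on $\lambda$.
\end{proposition}

\begin{definition}[Detection and Optimality]
\label{Def::Detect}
A local matrix detects $\lambda$ at $x\in\mathbb R$ if $\mu_\lambda(\{x\})>0$ and $\nu(\{x\})=0$. It detects $\lambda$ if it does so at some $x$. For $r\in\{\sqrt m,-\sqrt m\}$, it is $r$-optimal if it detects a sequence of values of $\lambda$ converging to $1/r$.
\end{definition}

Detection at $x$ means that a slowly shrinking window around $x$ contains $o(n)$ eigenvalues, yet its eigenvectors capture a fixed fraction of the signal. The two signs of $r$ correspond to assortative and disassortative communities. We exclude atoms of $\nu$ because a positive fraction of all eigenvalues accumulates there, so the location does not single out a low-dimensional subspace. The next proposition states what failure to detect means for individual eigenvectors.

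\begin{proposition}
\label{Prop::Failure}
Suppose that $M$ does not detect $\lambda$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item For each $\delta>0$ there is a finite set $\mathcal E$ of atoms of $\nu$ with the following property. For every $\varepsilon>0$, with probability tending to one, each $i$ with $\langle\hat u_i,\sigma\rangle^2>\delta n$ satisfies $\operatorname{dist}(\hat x_i,\mathcal E)<\varepsilon$.
\item If $M$ is positive on every edge, then $n^{-1}\sum_{i\leq R}\langle\hat u_i,\sigma\rangle^2\to0$ in probability for every fixed $R$.
\end{enumerate}
\end{proposition}

\begin{theorem}
\label{Thm::Main}
Fix $s\geq1$ and $r\in\{\sqrt m,-\sqrt m\}$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item No local matrix detects a value $\lambda$ with $m\lambda^2<1$.
\item Let $M$ be an $r$-optimal local matrix of radius $s$. Then there are $x\in\mathbb R$, a sign, and a nowhere-zero real function $S$ of the radius-$s$ ball around a vertex such that
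\begin{equation}
    \label{Eq::Rigid}
    xI-M=\pm SH_rS
\end{equation}
on every tree of minimum degree at least three. Here $S$ acts as a diagonal matrix.
\item Let $M^{(j)}$ be any sequence of local matrices of radius $s$, where $M^{(j)}$ detects $\lambda_j$ at $x_j$ and $\lambda_j\to1/r$. Then for every edge $uv$ of every tree of minimum degree at least three, $M^{(j)}_{uv}\neq0$ for large $j$ and
\begin{equation}
    \label{Eq::Stable}
    \frac{\big(x_j-M^{(j)}_{uu}\big)\big(x_j-M^{(j)}_{vv}\big)}{\big(M^{(j)}_{uv}\big)^2}
    \longrightarrow\frac{(d_u+m-1)(d_v+m-1)}{m}.
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Interpretation}
Take $r=\sqrt m$. By parts (a) and (b), a local matrix that is not of the form \eqref{Eq::Rigid} fails on an entire interval $0\leq\lambda\leq m^{-1/2}+\varepsilon$, which extends beyond the threshold. Part (c) shows that tuning the matrix to the signal strength offers no alternative. The left side of \eqref{Eq::Stable} is unchanged by diagonal congruences of $x_jI-M^{(j)}$, and it must approach its value for the Bethe Hessian.

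Vertices of degree one and two are set aside because pendant trees and unbranched paths can be removed by a Schur complement, and a rule of large radius can produce the same complement in many ways. Section~\ref{Sec::Degree} removes this restriction for degree-based matrices.

\paragraph{Proof Sketch}
On the limiting tree, we decompose the resolvent applied to $\sigma$ into messages along directed edges $e$. We attach to each message a signal-to-noise ratio $\Gamma_e$, computed as if every label were observed with additional noise of variance $t$. Whatever the weights,
\[
    \Gamma_e\leq\lambda^2\Big(\frac1t+\sum_c\Gamma_c\Big),
\]
where $c$ runs over the edges that continue $e$. At a point that is not an atom of $\nu$, the resolvent filters out the additional noise. Detection therefore keeps the mean of $\Gamma_e$ much larger than $1/t$.

As $m\lambda^2\to1$, a second-moment argument shows that the normalized $\Gamma_e$ converges to the martingale limit of the branching process beyond $e$. That limit satisfies the displayed relation with equality and without the term $1/t$. The equality case of Cauchy--Schwarz then determines the resolvent along each edge, and the resolvent recursion gives \eqref{Eq::Rigid}.

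\section{Optimal Degree-Based Matrices}
\label{Sec::Degree}
For the matrices of Example~\ref{Ex::Degree}, the classification is complete.

\begin{theorem}
\label{Thm::Degree}
A degree-based matrix is $r$-optimal if and only if there are $x\in\mathbb R$ and a positive function $f$ such that
\begin{equation}
    \label{Eq::DegreeForm}
    M=xI-r^{-1}f(D)H_rf(D)
\end{equation}
on every connected graph with at least three vertices. In that case, $M$ detects every $\lambda\in(-1,1)$ with $r\lambda>1$.
\end{theorem}

The function $f$ is free. This freedom disappears if the same matrix must handle both types of community structure.

\begin{corollary}
\label{Cor::Both}
A degree-based matrix is optimal for both $r=\sqrt m$ and $r=-\sqrt m$ if and only if it equals $aI+bL_{1/2,\,m-1}$ on connected graphs with at least three vertices, for some $a\in\mathbb R$ and $b>0$.
\end{corollary}

\begin{proof}
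In \eqref{Eq::DegreeForm} the edge weights are $f(d_u)f(d_v)$, so both signs give the same $f$. The diagonal entries satisfy
\[
    x-h(k)=\frac{f(k)^2(k+m-1)}{\sqrt m}=h(k)-x',\qquad k\geq1.
\]
Hence $h$ is constant and $f(k)^2$ is proportional to $1/(k+m-1)$. Conversely, these choices satisfy \eqref{Eq::DegreeForm} for both signs.
\end{proof}

The non-backtracking matrix has no parameter to tune. No symmetric local matrix shares this property.

\begin{corollary}
Let $m$ and $m'$ be distinct and at least $2$. No local matrix is both $\sqrt m$-optimal for a model with mean excess degree $m$ and $\sqrt{m'}$-optimal for a model with mean excess degree $m'$.
\end{corollary}

\begin{proof}
On the $k$-regular tree, $M=h_kI+w_kA$. By Theorem~\ref{Thm::Main}(b), the numbers $w_k$, $k\geq3$, are nonzero and have a common sign, and $x-h_k=w_k(r+(k-1)/r)$ with $r=\sqrt m$. Subtracting the same identity for $r'=\sqrt{m'}$ gives
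\[
    x-x'=w_k(r-r')\Big(1-\frac{k-1}{rr'}\Big).
\]
Since $rr'>2$, the right side has opposite signs at $k=3$ and at large $k$, a contradiction.
\end{proof}

\section{Comparing Degree Normalizations at the Detection Threshold}
\label{Sec::Compare}
\subsection{The Joint Choice of Normalization and Regularization}
\begin{corollary}
\label{Cor::AlphaTau}
Let $\alpha,\tau\geq0$. The matrix $L_{\alpha,\tau}$ is $\sqrt m$-optimal if and only if $\alpha=1/2$ and $\tau=m-1$. For every other pair there is $\varepsilon>0$ such that, for $0\leq\lambda\leq m^{-1/2}+\varepsilon$ and every fixed $R$,
\[
    \frac1n\sum_{i\leq R}\langle\hat u_i,\sigma\rangle^2\overset{p}{\longrightarrow}0.
\]
\end{corollary}

\begin{proof}
The diagonal is zero, so \eqref{Eq::DegreeForm} holds exactly when $(k+\tau)^{2\alpha}$ is proportional to $k+m-1$ for $k\geq1$. The second statement follows from Theorem~\ref{Thm::Main}(a) and Proposition~\ref{Prop::Failure}(b).
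\end{proof}

Because $m>1$, no unregularized degree-$\alpha$ Laplacian is optimal. The optimal exponent is the same for all community proportions, block matrices, and degree distributions satisfying Condition~\ref{Cond::Main}. The optimal regularizer is consistently estimated by
\[
    \hat\tau=\frac{\sum_{i=1}^n d_i^2}{\sum_{i=1}^n d_i}-2.
\]
The map $\tau\mapsto L_{1/2,\tau}$ is continuous in operator norm, uniformly over graphs, so using $\hat\tau$ leaves $\nu$ and $\mu_\lambda$ unchanged. The usual default, the average degree, is optimal only when $\gamma=m-1$.

\subsection{The Cost of Other Normalizations}
The gap $\varepsilon$ above is not explicit. For eigenvalues that separate from the top of the spectrum, it can be computed from a branching recursion.

Let $D_0$ be Poisson with random mean $\gamma\Theta$, and define $N$ and $N^\circ$ by
\begin{equation}
    \label{Eq::Offspring}
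    \PP(N=k)=\frac{(k+1)\PP(D_0=k+1)}{\gamma},\qquad
    \PP(N^\circ=k)=\frac{(k+1)\PP(N=k+1)}{m}.
\end{equation}
Consider $M=f(D)Af(D)+h(D)$ with $f>0$. Let $x_+$ be the supremum of its eigenvalues over finite trees, and assume $x_+<\infty$. For $x>x_+$, put $\omega_k=(x-h(k))/f(k)^2$. Let $q$ be the increasing limit, starting from zero, of the distributional recursion on the left below, and define $Y$ by the formula on the right:
\begin{equation}
    \label{Eq::qY}
    q=\Big(\omega_{N+1}-\sum_{i=1}^Nq_i\Big)^{-1},\qquad
    Y(x)=\Big(\omega_{N^\circ+2}-\sum_{i=1}^{N^\circ}q_i\Big)^{-1}.
\end{equation}
Here the $q_i$ are independent copies of $q$, independent of $N$ and $N^\circ$. Finally, define operators on $\ell^2(\{0,1,\ldots\})$ by
\[
    (\K_y)_{ik}=\binom{i+k}{i}y^{i+k+1},\qquad\K(x)=\E\,\K_{Y(x)}.
\]

\begin{proposition}
\label{Prop::Outlier}
Let $\lambda_{\mathrm{out}}^{-1}=m\lim_{x\downarrow x_+}\norm{\K(x)}$. For $0<\lambda<1$, we have $\mu_\lambda((x_+,\infty))>0$ if and only if $\lambda>\lambda_{\mathrm{out}}$. In that case, $M$ detects $\lambda$ at the unique solution of $m\lambda\norm{\K(x)}=1$. Moreover, with $Y_+=\lim_{x\downarrow x_+}Y(x)$,
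\begin{equation}
    \label{Eq::Penalty}
    m\lambda_{\mathrm{out}}^2\geq1+\frac{\operatorname{Var}(Y_+)}{(\E Y_+)^2}.
\end{equation}
\end{proposition}

The variable $Y$ is the effective weight of a vertex on a long path, after its side branches have been absorbed. Any randomness left in this weight raises the threshold. For the matrices \eqref{Eq::DegreeForm} with $r=\sqrt m$, the degree term exactly cancels the contribution of the side branches at the point $x$, and $Y$ is constant there.

\section{Discussion}
\label{Sec::Discussion}
At the detection threshold, the choice of graph matrix has an essentially unique answer. The Bethe Hessian is forced up to a shift, a sign, and a diagonal congruence, and the regularized Laplacian $L_{1/2,m-1}$ is the representative with zero diagonal. This is compatible with the findings of \citet{PH26}, which compare consistent embeddings in denser graphs by their second-order fluctuations.

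The results have three limitations. First, we measure information by the inner product between an eigenvector and the signal. We do not rule out that a nonlinear transformation, such as row normalization, extracts information from an eigenvector whose inner product vanishes. Second, our positive statements locate the signal in a window with $o(n)$ eigenvalues. We do not count those eigenvalues; for the Bethe Hessian of a stochastic block model, see \citet{SZ25} and \citet{DM26a}. Third, local matrices vanish off the edges and the diagonal. Matrices with longer-range entries, such as polynomials in $L_{1/2,m-1}$, can also be optimal, and their classification remains open.

\appendix
\section{Proof of Theorem~\ref{Thm::Main}}
Section~\ref{Sec::Notation} describes the limiting tree. Section~\ref{Sec::Helper} constructs the resolvents and proves Propositions~\ref{Prop::Limits} and~\ref{Prop::Failure}. Section~\ref{Sec::SNR} derives the signal-to-noise inequality, Section~\ref{Sec::Equality} analyzes its equality case, and Section~\ref{Sec::Finish} completes the proof.

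\subsection{Notation and Preliminaries}
\label{Sec::Notation}
The variables $D_0$, $N$, and $N^\circ$ in \eqref{Eq::Offspring} have finite moments of all orders and charge every nonnegative integer, and $\E N=m$. A \emph{branching tree} is a Galton--Watson tree with offspring law $N$. Let $T$ be the tree whose root $o$ has $D_0$ children, each heading an independent branching tree. Label its vertices by the stationary tree-indexed Markov chain with transition matrix $Q$. With $\sigma_v=\psi(z_v)$,
\begin{equation}
    \label{Eq::Cov}
    \E[\sigma_u\sigma_v\mid T]=\lambda^{\operatorname{dist}(u,v)}.
\end{equation}
Write $|v|=\operatorname{dist}(o,v)$, and let $\one_\infty$ be the indicator that $T$ is infinite. We use three standard facts.

\smallskip\noindent\emph{Local convergence.}
The empirical law of the labeled neighborhoods in Model~\ref{Model::DCSBM} converges in probability to the law of the labeled tree $T$. The contribution of the largest component converges to the restriction of this law to infinite trees \citep{BJR07,vdH24}.

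\smallskip\noindent\emph{Mass transport.}
For every nonnegative isomorphism-invariant function $\Phi$ of the labeled tree with two marked vertices, $\E\sum_v\Phi(o,v)=\E\sum_v\Phi(v,o)$. Consequently, a property that holds almost surely at the root holds almost surely at every vertex \citep{AL07}.

\smallskip\noindent\emph{Path decomposition.}
For $\ell\geq1$, let $T^{(\ell)}$ be a path $v_0,\ldots,v_\ell$ with independent side branches. Each endpoint has a copy of $N$ additional children, each interior vertex has a copy of $N^\circ$, and each such child heads a branching tree. Summing over the choice of child at each step gives
\begin{equation}
    \label{Eq::Path}
    \E\sum_{|v|=\ell}\Phi(T,o,v)=\gamma m^{\ell-1}\,\E\,\Phi(T^{(\ell)},v_0,v_\ell).
\end{equation}

\smallskip
For a directed edge $e=(p,v)$, put $M_e=M_{pv}$. Removing the edge splits the tree in two. Let $T_e$ be the part containing $v$, and let $b(e)$ be the radius-$s$ ball around $p$ in the other part. The entry $M_e$ and all entries of $M$ within $T_e$ are functions of $(T_e,b(e))$. The \emph{children} of $e$ are the edges $c=(v,w)$ with $w\neq p$, and $\sum_c$ denotes a sum over them. We call $b(e)$ \emph{full} if it has depth exactly $s$. There are countably many possible values of $b(e)$, each of positive probability. If $e$ points away from $o$, then $T_e$ is a branching tree independent of the rest of $T$.

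\subsection{Resolvents and Limiting Measures}
\label{Sec::Helper}
Let $\mathcal H$ be the $L^2$ space of functions of the labeled rooted tree. For $F\in\mathcal H$, write $F(v)$ for its value when the tree is rerooted at $v$, and set $(\mathcal MF)(o)=\sum_vM_{ov}F(v)$. We regard $\sigma$ as the element $\sigma_o$ of $\mathcal H$.

\begin{lemma}
\label{Lm::Resolvent}
The operator $\mathcal M$ is self-adjoint on its maximal domain in $\mathcal H$. Almost surely, $M$ and its restrictions to the subtrees $T_e$ are essentially self-adjoint on finitely supported vectors in $\ell^2$. Let $G=(\zeta-M)^{-1}$ and $y=(\zeta-\mathcal M)^{-1}\sigma$. If $\operatorname{Im}\zeta$ exceeds a deterministic constant, then almost surely the rows of $G$ are summable and $y(v)=\sum_uG_{vu}\sigma_u$.
\end{lemma}

\begin{proof}
Call an edge light if its weight has modulus at most $k_0$ and both endpoints have degree at most $k_0$. Call it heavy otherwise. Let $|v|_*$ count the light edges between $o$ and $v$. By locality, the path of $T^{(\ell)}$ has at least $\ell/(2s+2)-2$ edges that are heavy independently, with a common probability $p_0$ that tends to zero as $k_0\to\infty$. For small $\beta>0$ and large $k_0$, Equation~\eqref{Eq::Path} therefore gives
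\begin{equation}
    \label{Eq::Light}
    \E\sum_v\beta^{|v|_*}\leq1+\gamma\sum_{\ell\geq1}m^{\ell-1}(\beta+p_0)^{\ell/(2s+2)-2}<\infty.
\end{equation}
In particular, the clusters formed by heavy edges are finite.

Write $M=M_0+\Delta$, where $M_0$ contains the light edges. The Schur test and mass transport show that $M_0$ is symmetric with norm at most $k_0^2$, both on $\ell^2(T)$ and on $\mathcal H$. The operator $\Delta$ acts by a finite symmetric matrix on each heavy cluster. By mass transport, $\E|F(o)|^2$ is the expected average of $|F|^2$ over the cluster of $o$. Hence $\Delta$ is self-adjoint on its maximal domain in both spaces, and finitely supported vectors form a core in $\ell^2(T)$. Adding the bounded operator $M_0$ preserves these properties. The same decomposition applies to $T_e$.

For $\eta=\operatorname{Im}\zeta>k_0^2$, both resolvents are given by
\begin{equation}
    \label{Eq::Neumann}
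    \sum_{i\geq0}\big((\zeta-\Delta)^{-1}M_0\big)^i(\zeta-\Delta)^{-1}.
\end{equation}
Row $o$ of the $i$th term has $\ell^2$ norm at most $k_0^{2i}\eta^{-i-1}$. It is supported on $\{v:|v|_*\leq i\}$, which has at most $\beta^{-i}\sum_v\beta^{|v|_*}$ elements. By \eqref{Eq::Light} and Cauchy--Schwarz, the rows converge in $\ell^1$ when $\eta>k_0^2\beta^{-1/2}$. Since $\sigma$ is bounded, the last statement follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop::Limits}]
Let $\nu$ be the expectation of $\one_\infty$ times the spectral measure of $M$ at $o$. Let $\mu_\lambda$ be the spectral measure of $\mathcal M$ at $\one_\infty\sigma$. The series \eqref{Eq::Neumann} also holds on the finite graph, with the same norm bounds. The value of each term at a vertex is determined by a neighborhood that is almost surely finite in the limit. Its diagonal entries are bounded, and its action on $\sigma$ has squared norm $O(n)$, which gives uniform integrability. Local convergence thus yields convergence of both Stieltjes transforms for large $\operatorname{Im}\zeta$. The total masses also converge, so the measures converge weakly. By \eqref{Eq::Cov}, the transform of $\mu_\lambda$ for large $\operatorname{Im}\zeta$ is $\E[\one_\infty\sum_vG_{ov}\lambda^{|v|}]$, which has the stated dependence on the model.
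\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop::Failure}]
Let $\mathcal E$ consist of the atoms of $\mu_\lambda$ with mass at least $\delta$. By assumption, these are atoms of $\nu$. The points at distance at least $\varepsilon$ from $\mathcal E$ can be covered by finitely many closed intervals, possibly unbounded, each of $\mu_\lambda$-mass less than $\delta$. Part (a) follows from weak convergence.

For part (b), let $x_\infty=\sup\operatorname{supp}\nu$. With probability tending to one, $\hat x_R$ exceeds any fixed number below $x_\infty$. By part (a), it suffices to show that a finite $x_\infty$ is not an atom of $\nu$. On infinite trees, the spectrum of $M$ lies almost surely in $\operatorname{supp}\nu$. If $x_\infty$ is an eigenvalue, it is therefore the largest one, and it is simple by the Perron--Frobenius theorem. Let $\phi$ be its unit eigenvector, and let every vertex send mass $\phi(v)^2$ to each $v$. Every vertex sends mass one and receives infinite mass. Mass transport shows that this event has probability zero.
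\end{proof}

\subsection{The Signal-to-Noise Inequality}
\label{Sec::SNR}
Fix $\zeta$ with $\operatorname{Im}\zeta>0$. For $e=(p,v)$, let $G^e$ be the resolvent of the restriction of $M$ to $T_e$, and put $g_e=G^e_{vv}$. The Schur complement formula gives
\begin{equation}
    \label{Eq::Cavity}
    g_e^{-1}=\zeta-M_{vv}-\sum_cM_c^2g_c.
\end{equation}
Define the message $X_e=M_e\big(y(v)-M_eg_ey(p)\big)$. Substituting this into $(\zeta-M)y=\sigma$ and using \eqref{Eq::Cavity} gives
\begin{equation}
    \label{Eq::Message}
    X_e=M_eg_e\Big(\sigma_v+\sum_cX_c\Big),\qquad
    y(o)=G_{oo}\Big(\sigma_o+\sum_{c\text{ out of }o}X_c\Big).
\end{equation}
For $t>0$, define
\[
    \chi_e=\E[X_e\sigma_p\mid T],\qquad
    V_e=\E\big[|X_e-\chi_e\sigma_p|^2\mid T\big]+tM_e^2\sum_{u\in T_e}|G^e_{vu}|^2,\qquad
    \Gamma_e=\frac{|\chi_e|^2}{V_e}.
\]
If $M_e=0$, then $\chi_e=V_e=0$ and we set $\Gamma_e=0$. The corresponding pooled quantities are
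\[
    \hat\chi_e=1+\sum_c\chi_c,\qquad\hat V_e=t+\sum_cV_c,\qquad\hat\Gamma_e=\frac{|\hat\chi_e|^2}{\hat V_e}.
\]

\begin{lemma}
\label{Lm::Recursion}
Almost surely, $\chi_e$ and $V_e$ are finite and are functions of $(T_e,b(e))$. They satisfy
\begin{equation}
    \label{Eq::Moments}
    \chi_e=\lambda M_eg_e\hat\chi_e,\qquad
    V_e=|M_eg_e|^2\,\hat V_e\,\big(1+(1-\lambda^2)\hat\Gamma_e\big).
\end{equation}
Consequently, $\Gamma_e\leq\lambda^2/(1-\lambda^2)$ and
\begin{equation}
    \label{Eq::Sandwich}
    \Gamma_e\leq\lambda^2\hat\Gamma_e\leq\lambda^2\Big(\frac1t+\sum_c\Gamma_c\Big).
\end{equation}
\end{lemma}

\begin{proof}
The resolvent identity gives $G_{vu}=G^e_{vu}+g_eM_eG_{pu}$, where $G^e_{vu}=0$ for $u\notin T_e$. For large $\operatorname{Im}\zeta$, Lemma~\ref{Lm::Resolvent} then yields
\[
    X_e=M_e\sum_{u\in T_e}G^e_{vu}\sigma_u.
\]
Thus $X_e$ lies in the closed span of $\{\sigma_u:u\in T_e\}$ in $L^2(\cdot\mid T)$, with coefficients determined by $(T_e,b(e))$.

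The map $\zeta\mapsto y$ is analytic in $\mathcal H$. Cover the upper half-plane by countably many discs with closures inside it. On each disc, the Taylor series converges absolutely in $\mathcal H$, and hence in $L^2(\cdot\mid T)$ for almost every $T$. Therefore $\zeta\mapsto X_e$ is almost surely analytic in $L^2(\cdot\mid T)$. By analytic continuation, $X_e$ belongs to the same closed span for all $\zeta$, and its norm and its inner product with $\sigma_p$ are determined by $(T_e,b(e))$.

For a child $c$, Equation~\eqref{Eq::Cov} now shows that $X_c-\chi_c\sigma_v$ is orthogonal to $\sigma_u$ for every $u\notin T_c$. Hence
\[
    X_e=M_eg_e\Big(\lambda\hat\chi_e\sigma_p+\hat\chi_e(\sigma_v-\lambda\sigma_p)+\sum_c(X_c-\chi_c\sigma_v)\Big)
\]
is an orthogonal decomposition. Also, $G^e_{vu}=g_eM_cG^c_{wu}$ for $c=(v,w)$ and $u\in T_c$. These two identities give \eqref{Eq::Moments}. If $M_e\neq0$, it follows that
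\begin{equation}
    \label{Eq::Series}
    \Gamma_e=\frac{\lambda^2\hat\Gamma_e}{1+(1-\lambda^2)\hat\Gamma_e}.
\end{equation}
Finally, expanding the squares shows that
\begin{equation}
    \label{Eq::Defect}
    \frac1t+\sum_c\Gamma_c-\hat\Gamma_e
    =t\Big|\frac1t-\frac{\hat\chi_e}{\hat V_e}\Big|^2+\sum_{c:\,V_c>0}V_c\Big|\frac{\chi_c}{V_c}-\frac{\hat\chi_e}{\hat V_e}\Big|^2\geq0.
\end{equation}
The remaining claims follow from \eqref{Eq::Series} and \eqref{Eq::Defect}.
\end{proof}

Let $F(b)$ be the expectation of $\Gamma_e$ when $b(e)=b$ and $T_e$ is a branching tree. Put $F^*=\sup_bF(b)$, which is finite. The next lemma connects these quantities to eigenvectors.

\begin{lemma}
\label{Lm::Lower}
Suppose that $M$ detects $\lambda$ at $x$, and take $\zeta=x+\mathrm i\eta$. For every fixed $t>0$,
\[
    \liminf_{\eta\downarrow0}\Big(\frac1t+\gamma F^*\Big)\geq\mu_\lambda(\{x\}).
\]
\end{lemma}

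\begin{proof}
In this proof, $c$ runs over the edges out of $o$. Equation~\eqref{Eq::Message} and the orthogonality used above give
\begin{gather*}
    \E[y(o)\sigma_o\mid T]=G_{oo}\Big(1+\sum_c\chi_c\Big),\\
    \E\big[|y(o)|^2\mid T\big]+t\sum_u|G_{ou}|^2\geq|G_{oo}|^2\Big(t+\sum_cV_c\Big).
\end{gather*}
By Cauchy--Schwarz,
\[
    \big|\E[y(o)\sigma_o\mid T]\big|^2\leq\Big(\frac1t+\sum_c\Gamma_c\Big)\Big(\E\big[|y(o)|^2\mid T\big]+t\sum_u|G_{ou}|^2\Big).
\]
Take square roots, multiply by $\one_\infty$, and apply Cauchy--Schwarz to the expectation. Since $\E\sum_c\Gamma_c\leq\gamma F^*$ and $\one_\infty$ commutes with $\mathcal M$,
\[
    \Big|\int\frac{\mu_\lambda(d\xi)}{\zeta-\xi}\Big|^2\leq\Big(\frac1t+\gamma F^*\Big)\int\frac{\mu_\lambda(d\xi)+t\,\nu(d\xi)}{|\zeta-\xi|^2}.
\]
Multiply by $\eta^2$ and let $\eta\downarrow0$. The left side tends to $\mu_\lambda(\{x\})^2$. The rescaled integral on the right tends to $\mu_\lambda(\{x\})+t\nu(\{x\})=\mu_\lambda(\{x\})$.
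\end{proof}

\subsection{The Equality Case}
\label{Sec::Equality}
Throughout this section, $M^{(j)}$ has radius $s$ and detects $\lambda_j$ at $x_j$, with $\lambda_j\to1/r$. Choose $t_j$ to be $j$ divided by the mass of the detected atom. By Lemma~\ref{Lm::Lower}, for any sequence $\eta_j\downarrow0$ decreasing fast enough, the quantities computed at $\zeta_j=x_j+\mathrm i\eta_j$ satisfy
\[
    \delta_j:=\frac1{t_jF^*}\longrightarrow0.
\]
We often suppress $j$, and we write $\tilde\Gamma_e=\Gamma_e/F^*$.

Let $E_\ell$ be the set of edges $\ell$ generations below $e$, with $E_0=\{e\}$. Since $N$ has finite variance, $m^{-\ell}|E_\ell|$ converges almost surely and in $L^2$ to a limit $W_e$ of mean one. It satisfies $W_e=m^{-1}\sum_cW_c$, and it is almost surely positive exactly when $T_e$ is infinite.

\begin{lemma}
\label{Lm::Martingale}
Given $b(e)=b$ with $b$ full, $\tilde\Gamma_e\to W_e$ in $L^1$ as $j\to\infty$.
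\end{lemma}

\begin{proof}
\emph{First moment.}
Define a Markov kernel $P$ on the values of $b(e)$ as follows. Join the root of $b$ to a new root, give the new root $N^\circ$ further children heading branching trees, and truncate at depth $s$. Taking expectations in \eqref{Eq::Sandwich} gives $F\leq\lambda^2/t+m\lambda^2PF$. After $s$ steps the original ball has been cut off. Thus $P^s(b,\cdot)$ is a law $\pi_*$ that does not depend on $b$, and it charges every full ball. Iterating,
\[
    F^*\leq\frac Ct+(m\lambda^2)^s\sum_b\pi_*(b)F(b).
\]
Divide by $F^*$ and use $\delta_j\to0$, $m\lambda_j^2\to1$, and $F\leq F^*$. We obtain
\begin{equation}
    \label{Eq::MeanOne}
    F(b)/F^*\longrightarrow1\qquad\text{for every full }b.
\end{equation}

\emph{Second moment.}
Let $\Lambda=\sup_b\E[\tilde\Gamma_e^2\mid b(e)=b]$, which is finite for each $j$ by Lemma~\ref{Lm::Recursion}. Fix any $b$ and any $\ell\geq s$. Let $\Sigma_\ell=\sum_{e'\in E_\ell}\tilde\Gamma_{e'}$, and let $\mathcal G$ be the $\sigma$-field generated by $T_e$ down to the heads of the edges in $E_\ell$.

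Given $\mathcal G$, the trees $T_{e'}$ with $e'\in E_\ell$ are independent branching trees. Conditioning further on all of them except $T_{e'}$ determines $b(e')$. Hence $\E[\tilde\Gamma_{e'}\mid\mathcal G]\leq1$ and $\E[\tilde\Gamma_{e'}^2\mid\mathcal G]\leq\Lambda$.

Group the edges of $E_\ell$ by their ancestor in $E_{\ell-s}$. The ball $b(e')$ meets only subtrees from the group of $e'$, so the group sums are independent given $\mathcal G$. A group of size $k$ has conditional variance at most $\Lambda k^2$. Therefore $Z_\ell=\Sigma_\ell-\E[\Sigma_\ell\mid\mathcal G]$ satisfies
\[
    \Sigma_\ell\leq|E_\ell|+Z_\ell,\qquad\E Z_\ell^2\leq\Lambda m^{\ell-s}\,\E|E_s|^2.
\]
Iterating \eqref{Eq::Sandwich} for $\ell$ generations gives
\begin{equation}
    \label{Eq::Iterate}
    \tilde\Gamma_e\leq(m\lambda^2)^\ell\,\frac{|E_\ell|+|Z_\ell|}{m^\ell}+\delta_j\sum_{i<\ell}|E_i|.
\end{equation}
Take $L^2$ norms and then the supremum over $b$. For fixed $\ell$ and large $j$, this yields $\Lambda^{1/2}\leq C+Cm^{-\ell/2}\Lambda^{1/2}$, with $C$ independent of $\ell$ and $j$. Choosing $\ell$ large shows that $\Lambda$ stays bounded as $j\to\infty$.

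\emph{Conclusion.}
Equation~\eqref{Eq::Iterate} now gives, for every $\ell\geq s$,
\[
    \limsup_j\E(\tilde\Gamma_e-W_e)_+\leq\E\big|m^{-\ell}|E_\ell|-W_e\big|+Cm^{-\ell/2}.
\]
The right side tends to zero as $\ell\to\infty$. For full $b$, we also have $\E(\tilde\Gamma_e-W_e)\to0$ by \eqref{Eq::MeanOne}. Together these prove $L^1$ convergence.
\end{proof}

Pass to a subsequence along which the convergence is almost sure for each of the countably many full $b$. By mass transport, it then holds almost surely at every directed edge of $T$ with $b(e)$ full.

Let $\mathcal B$ be the set of radius-$s$ balls that occur in trees of minimum degree at least three. Call a vertex of $T$ \emph{branched} if its radius-$s$ ball belongs to $\mathcal B$.

\begin{lemma}
\label{Lm::Gauge}
There are functions $S_j:\mathcal B\to\mathbb C\setminus\{0\}$ with the following property. Almost surely, for every edge $e=(u,v)$ with $u$ and $v$ branched and $T_e$ infinite,
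\begin{equation}
    \label{Eq::Gauge}
    M_eg_e\,\frac{S_j(v)}{S_j(u)}\longrightarrow\frac1r.
\end{equation}
Here $S_j(v)$ denotes the value of $S_j$ at the ball around $v$.
\end{lemma}

\begin{proof}
Let $b(e)$ be full and $T_e$ infinite. Every child $c$ then has $b(c)$ full. After division by $F^*$, both ends of \eqref{Eq::Sandwich} converge to $W_e>0$. In particular, $M_e\neq0$ for large $j$, and \eqref{Eq::Series} gives $1+(1-\lambda^2)\hat\Gamma_e\to1$. Define
\[
    \rho_e=V_e/\overline{\chi_e},\qquad\hat\rho_e=\hat V_e/\overline{\hat\chi_e},
\]
which are finite and nonzero for large $j$. By \eqref{Eq::Moments}, $M_eg_e\hat\rho_e/\rho_e\to1/r$.

The left side of \eqref{Eq::Defect} is $o(F^*)$. If $T_c$ is infinite, the term for $c$ on the right side is $\Gamma_c|1-\rho_c/\hat\rho_e|^2$, and $\tilde\Gamma_c\to W_c>0$. Hence $\rho_c/\hat\rho_e\to1$. For any children $c$ and $c'$ with infinite subtrees, we conclude that
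\begin{equation}
    \label{Eq::Ratios}
    \frac{\rho_c}{\rho_{c'}}\longrightarrow1,\qquad M_eg_e\,\frac{\rho_c}{\rho_e}\longrightarrow\frac1r.
\end{equation}

It remains to show that $\rho_c$ is asymptotically a function of the ball at the tail of $c$. Fix an element of $\mathcal B$. Condition on it being the ball at $o$, and on $T_c$ being infinite for every edge $c$ out of $o$. The trees $T_c$ remain independent, and each $\rho_c$ is now a function of $T_c$ alone. Any two edges $c,c'$ out of $o$ are children of the reversal of a third, so $\rho_c/\rho_{c'}\to1$ almost surely by \eqref{Eq::Ratios}.

Choose one such edge $c_1$. By Fubini's theorem, we may freeze a realization of $T_{c_1}$ for which $\rho_c/\rho_{c_1}\to1$ almost surely for all $c\neq c_1$. Let $S_j$ at this ball be the frozen value of $\rho_{c_1}$, set to $1$ for the finitely many $j$ at which it is undefined. Then $\rho_c/S_j(o)\to1$ almost surely for $c\neq c_1$. Comparison with a second edge gives the same limit for $c_1$.

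This limit concerns only the ball and $T_c$, so it holds whenever $T_c$ is infinite, whatever the other subtrees. By mass transport, it holds at every branched vertex. If $u$ and $v$ are branched and $T_e$ is infinite, then $b(e)$ is full and $e$ has a child with an infinite subtree. Substituting into \eqref{Eq::Ratios} gives \eqref{Eq::Gauge}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm::Main}}
\label{Sec::Finish}
\begin{proof}
\emph{Part (a).}
Equation~\eqref{Eq::Sandwich} gives $F^*\leq\lambda^2(1/t+mF^*)$. If $m\lambda^2<1$, then $F^*\leq C/t$ uniformly in $\zeta$. For large $t$, Lemma~\ref{Lm::Lower} therefore rules out detection.

\emph{Part (c).}
It suffices to show that every subsequence has a further subsequence along which the conclusion holds, so we may use Lemma~\ref{Lm::Gauge}. Fix an edge $uv$ in a tree of minimum degree at least three. With positive probability, $T$ agrees with this tree within distance $s+1$ of the edge, and every vertex on the boundary of that neighborhood heads an infinite subtree. On this event, \eqref{Eq::Gauge} applies in both directions to every edge incident to $u$ or $v$. In particular, $M_{uv}\neq0$ for large $j$.

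For each neighbor $w$ of $v$, put $a_w=M_{vw}S_j(v)/S_j(w)$. Then
\[
    g_{(w,v)}^{-1}=(r+o(1))\,a_w,\qquad M_{vw}^2\,g_{(v,w)}=(r^{-1}+o(1))\,a_w.
\]
Apply \eqref{Eq::Cavity} to each edge $(w,v)$. In vector form, the resulting equations are
\[
    (\zeta_j-M_{vv})\one=\Big((r-r^{-1})I+r^{-1}\one\one^\top+o(1)\Big)a.
\]
The limiting matrix is invertible because $r^2>1$, and it maps $\one$ to $r^{-1}(d_v+m-1)\one$. Solving for $a_u$ gives
\begin{equation}
    \label{Eq::Solve}
    M_{uv}\frac{S_j(v)}{S_j(u)}=(1+o(1))\,\frac{r(\zeta_j-M_{vv})}{d_v+m-1}.
\end{equation}
Multiplying by the same identity with $u$ and $v$ exchanged proves \eqref{Eq::Stable} with $\zeta_j$ in place of $x_j$. The sequence $\eta_j$ may be chosen arbitrarily small. We choose it at the outset so that, whenever $M_{uv}\neq0$, this replacement changes the ratio for the fixed edge by at most $1/j$.

\emph{Part (b).}
Take $M^{(j)}=M$. By part (c), the sequence $x_j$ is bounded, so along a subsequence $\zeta_j\to x\in\mathbb R$. Part (c) also shows that $M_{uv}\neq0$ and $x\neq M_{vv}$ on all trees under consideration. By \eqref{Eq::Solve}, the ratio $S_j(v)/S_j(u)$ has a nonzero real limit for adjacent $u$ and $v$.

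Any two balls in $\mathcal B$ occur in a common tree of minimum degree at least three. After dividing $S_j$ by its value at one fixed ball, it therefore converges on $\mathcal B$ to a nowhere-zero real function $S$, and
\[
    \frac{M_{uv}}{S(u)S(v)}=\frac{r(x-M_{vv})}{(d_v+m-1)S(v)^2}.
\]
The left side is symmetric in $u$ and $v$, and the right side depends only on the ball at $v$. Both are thus equal to a single nonzero constant. Rescaling $S$ makes the constant $\pm r$. Then $M_{uv}=\pm rS(u)S(v)$ and $x-M_{vv}=\pm(d_v+m-1)S(v)^2$, which is \eqref{Eq::Rigid}.
\end{proof}

\section{Additional Proofs for Degree-Based Matrices}
\subsection{Proof of Proposition~\ref{Prop::Outlier}}
\begin{proof}
\emph{Walk expansion.}
Every finite principal submatrix of $M$ on a tree also occurs on a finite tree, so its eigenvalues are at most $x_+$. Let $x>x_+$. Expanding the inverses of these finite matrices and passing to the limit gives
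\[
    f(d_u)\,G_{uv}\,f(d_v)=\sum_{\text{walks }u\to v}\ \prod_{\text{visits }w}\omega_{d_w}^{-1}.
\]
The limit is the resolvent by Lemma~\ref{Lm::Resolvent}. For complex $\zeta$ with $\operatorname{Re}\zeta>x_+$, the series is dominated by its value at $\operatorname{Re}\zeta$.

The variable $q$ in \eqref{Eq::qY} is the sum over closed walks in $T_e$ from its root. The variable $Y$ is the sum over closed walks from an interior vertex of a path that use only its side branches. Repeat one realization of these side branches along a two-sided infinite path. The closed walks from a path vertex then have total weight $\sum_i\binom{2i}{i}Y^{2i+1}$. This is finite by the bound on principal submatrices, so $Y<1/2$.

For $0<y<1/2$, row $i$ of $\K_y$ sums to $(y/(1-y))^{i+1}$. Thus $\K_y$ is compact, with norm at most $y/(1-y)<1$. It follows that $\K(\zeta)$ is compact and analytic on $\operatorname{Re}\zeta>x_+$. For real $x$, it is symmetric with positive, strictly decreasing entries. Its norm is therefore a simple eigenvalue with a positive eigenvector, and it decreases continuously and strictly to zero.

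\emph{The Stieltjes transform.}
Consider a walk on the path $v_0,\ldots,v_\ell$ from $v_0$ to $v_\ell$, and let $k_i$ count its backward crossings of the $i$th edge. It visits $v_0$ exactly $k_1+1$ times and $v_\ell$ exactly $k_\ell+1$ times. It visits an interior vertex $v_i$ exactly $k_i+k_{i+1}+1$ times. The last exit from $v_i$ is forward and the other exits may occur in any order, so there are $\prod_{i<\ell}\binom{k_i+k_{i+1}}{k_i}$ such walks. By \eqref{Eq::Path} and independence of the side branches,
\begin{equation}
    \label{Eq::Transfer}
    \E\sum_{|v|=\ell}G_{ov}=\gamma\,a^\top(m\K)^{\ell-1}a,\qquad a_k=\E\Big[\frac{q^{k+1}}{f(N+1)}\Big],
\end{equation}
where $N$ is the number of children in the recursion for $q$. The case $\ell=1$ gives $\norm{a(x)}^2\leq1/(x-x_+)$, so $a$ is analytic with values in $\ell^2$.

Let $\bar\nu$ and $\bar\mu_\lambda$ be defined as $\nu$ and $\mu_\lambda$, but without the factor $\one_\infty$. Then $\bar\nu$ has no mass above $x_+$, and $\bar\mu_\lambda=\mu_\lambda$ there. When the real and imaginary parts of $\zeta$ are both large, Lemma~\ref{Lm::Resolvent} and \eqref{Eq::Transfer} give
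\[
    \int\frac{\bar\mu_\lambda(d\xi)}{\zeta-\xi}=\int\frac{\bar\nu(d\xi)}{\zeta-\xi}+\gamma\lambda\,a(\zeta)^\top\big(I-m\lambda\K(\zeta)\big)^{-1}a(\zeta).
\]
By the analytic Fredholm theorem, the right side is meromorphic on $\operatorname{Re}\zeta>x_+$, and it is real on the real axis. By Stieltjes inversion, $\mu_\lambda$ on $(x_+,\infty)$ consists of atoms at its poles.

If $\lambda\leq\lambda_{\mathrm{out}}$, there is no real pole. Otherwise, let $x_\lambda$ solve $m\lambda\norm{\K(x)}=1$, and let $\phi$ be the positive unit eigenvector of $\K(x)$. For $x>x_\lambda$, the quadratic form is at least $\langle a,\phi\rangle^2/(1-m\lambda\norm{\K(x)})$. This diverges as $x\downarrow x_\lambda$, so $x_\lambda$ is a pole.

\emph{The lower bound.}
Let $\K_2=\E[\K_Y\otimes\K_Y]$, which is compact and symmetric with positive entries. Squaring the walk expansion before taking expectations gives, for some $c>0$ depending on $x$,
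\[
    c\,m^\ell(\K_2^{\ell-1})_{(0,0),(0,0)}\leq\E\sum_{|v|=\ell}G_{ov}^2\leq(x-x_+)^{-2}.
\]
Letting $\ell\to\infty$ along odd integers shows that $\norm{\K_2}\leq1/m$.

Put $p(y)=\phi^\top\K_y\phi$. Then $\E p(Y)=\norm{\K(x)}$ and $\E p(Y)^2\leq1/m$. Let $\tilde Y=p(Y)\,\E Y/\E p(Y)$. Since $p(y)/y$ is nondecreasing, the centered variable $\tilde Y-Y$ changes sign at most once as $Y$ increases, from negative to positive. Since $\tilde Y+Y$ increases with $Y$, we get $\E[(\tilde Y-Y)(\tilde Y+Y)]\geq0$. Hence $m\norm{\K(x)}^2\leq(\E Y)^2/\E Y^2$. Letting $x\downarrow x_+$ proves \eqref{Eq::Penalty}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm::Degree}}
\begin{proof}
\emph{Necessity.}
Apply the proof of Theorem~\ref{Thm::Main}(b) with $s=1$. A vertex is then branched exactly when its degree is at least three, and $S$ is a function of the degree. Since $w\geq0$, the function $S$ has constant sign, and the sign in \eqref{Eq::Rigid} is that of $r$. With $f=|r|^{1/2}|S|$, we obtain
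\begin{equation}
    \label{Eq::Entries}
    w(i,k)=f(i)f(k),\qquad x-h(k)=f(k)^2\Big(r+\frac{k-1}{r}\Big)
\end{equation}
for $i,k\geq3$. We must extend these identities to degrees one and two.

For a degree-based matrix, $g_e$ depends only on $T_e$. Let $k$ be the degree of the head of $e$. Lemma~\ref{Lm::Gauge} gives
\begin{equation}
    \label{Eq::gLimit}
    g_e\longrightarrow\frac1{rf(k)^2}
\end{equation}
for almost every infinite $T_e$ with $k\geq3$. Take such an edge with one arbitrary child $c$, whose head has degree $i\geq1$. Let all other children have infinite subtrees and heads of degree at least three. Passing to the limit in \eqref{Eq::Cavity} and using \eqref{Eq::Entries} shows that
\[
    w(i,k)^2g_c\longrightarrow f(k)^2/r
\]
for almost every $T_c$, finite or infinite. For $i\in\{1,2\}$, define $f(i)=w(i,3)/f(3)$, which must be positive. The case $k=3$ extends \eqref{Eq::gLimit} to almost every tree, with any degree at its root. The other values of $k$ then give $w(i,k)=f(i)f(k)$ for all $i\geq1$ and $k\geq3$.

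At a leaf, \eqref{Eq::Cavity} now gives $x-h(1)=rf(1)^2$. At a vertex of degree two whose child has degree $i$, it gives
\[
    rf(2)^2=x-h(2)-\frac{w(2,i)^2}{rf(i)^2}.
\]
Taking $i=3$ yields the required value of $h(2)$. The remaining values of $i$ then yield $w(2,i)=f(2)f(i)$. Thus \eqref{Eq::Entries} holds for every entry except possibly $h(0)$ and $w(1,1)$. Neither occurs in a connected graph with at least three vertices, which proves \eqref{Eq::DegreeForm}.

\emph{Sufficiency.}
The values $h(0)$ and $w(1,1)$ do not affect $\nu$ or $\mu_\lambda$, so we may assume that \eqref{Eq::DegreeForm} holds on all graphs. Write $x_0$ for its constant, and first take $r=\sqrt m$. On a finite tree with root $o$ and parent map $p$,
\[
    \phi^\top H_r\phi=(r^2-1)\phi_o^2+\sum_{v\neq o}\big(r\phi_v-\phi_{p(v)}\big)^2\geq0,
\]
so $x_+\leq x_0$.

As $x\downarrow x_0$, the weights $\omega_k$ decrease to $r+(k-1)/r$. By induction in \eqref{Eq::qY}, $q\leq1/r$, so $q$ increases to a limit $q_0$. The variable $\beta=1-rq_0\in[0,1]$ satisfies
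\[
    \beta=\frac{\sum_{i=1}^N\beta_i}{m+\sum_{i=1}^N\beta_i}.
\]
Jensen's inequality gives $\E\beta\leq\E\beta/(1+\E\beta)$, so $\beta=0$. Hence $Y(x)$ increases to the constant $y_0=1/(r+r^{-1})$. The vector $(r^{-k})_{k\geq0}$ is an eigenvector of $\K_{y_0}$ with eigenvalue $1/r$. By monotone convergence, $\lim_{x\downarrow x_0}\norm{\K(x)}\geq1/r$. Therefore $\lambda_{\mathrm{out}}\leq r/m=1/r$, and Proposition~\ref{Prop::Outlier} shows that $M$ detects every $\lambda\in(1/r,1)$.

For $r=-\sqrt m$, write $M=f(D)Af(D)+h(D)$ and $M'=f(D)Af(D)-h(D)$. Then $M'$ has the form \eqref{Eq::DegreeForm} with $r=\sqrt m$. On $T$, conjugation by the diagonal matrix with entries $(-1)^{|v|}$ takes $M$ to $-M'$. By the formula for the Stieltjes transform in the proof of Proposition~\ref{Prop::Limits}, the measures $\nu$ and $\mu_\lambda$ for $M$ are the reflections of $\nu$ and $\mu_{-\lambda}$ for $M'$. The claim follows from the positive case.
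\end{proof}

\end{document}
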